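# Deterministic POMDPs with Permutation Actions and One Precondition

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet showed that policy existence is in NP for flat Deterministic POMDPs whose actions are permutations without preconditions. We show that a single precondition removes this advantage. For unobservable models with two permutation actions, one of them inapplicable at one state, policy existence is PSPACE-complete. Shortest plans in this class can have length $2^n/n^{O(1)}$, while $2^n$ is an upper bound for all unobservable $n$-state models. With a third action, PSPACE-completeness holds even if the restricted action exchanges just two states. As permutation actions require, goals are not absorbing. We derive consequences for optimal costs in models of quadratic diameter and for membership in transformation semigroups.

## 1 Introduction

An agent that does not know its initial state must plan over beliefs. This is expensive even when actions and observations are deterministic: Littman [15] showed that planning in such models, called Deterministic POMDPs (DET-POMDPs), is PSPACE-complete.

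Bonet [6] identified structure that lowers the complexity. In particular, if every action is a permutation of the states and is applicable everywhere, then policy existence is in NP [6, Thm. 8]. Plans may still be of super-polynomial length [6, Thm. 7], but their net effect can be guessed and then verified by a group membership test [12].

Preconditions are a basic modeling tool, so one would like to know how many of them this result tolerates. Arbitrarily many lead back to PSPACE-completeness, by the work of Birget, Margolis, Meakin and Weil on injective automata [5]. A model with only one inapplicable state-action pair, however, is a permutation group with one table entry missing. One could hope to handle it with group-theoretic methods.

We show that this one entry already gives the worst case. For unobservable models with two permutation actions, it raises the complexity from membership in NP to PSPACE-completeness. It also raises the worst-case length of shortest plans from at most $e^{(1+o(1))\sqrt{n\ln n}}$ to $2^n/n^{O(1)}$. No unobservable model can exceed the latter by more than a polynomial factor.

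The closest earlier results concern partial automata. For careful synchronization with one undefined transition, Martyugin [16] proved PSPACE-completeness, and de Bondt, Don and Zantema [9] proved exponential lower bounds. Their letters merge states, so these results do not cover permutations. With two letters, the longest plans we know of come from de Bondt's bound $\Omega((3-\epsilon)^{n/3})$ for subset synchronization [8]. Ryzhikov [18] forces a walk through all half-size subsets, using a large constant number of letters and no limit on undefined transitions. We borrow his method of enumeration. Our contribution is to obtain the necessary control from permutations and one undefined transition.

Sect. 2 presents two examples and Sect. 3 fixes the model. Policy sizes are treated in Sect. 4 and complexity in Sect. 5. Sect. 6 closes with open questions.

## 2 Examples

We describe a belief by its *holes*, the states that it excludes. An action that is inapplicable only at $s$ can be executed exactly when $s$ is a hole.

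**Shift Register.** Let $p=\sum p_iX^i$ be a primitive polynomial of degree $d\ge2$ over $\mathbb F_3$. The $n=3(d+1)$ states are the pairs $(i,t)\in\mathbb Z_{d+1}\times\mathbb F_3$. A polynomial $v$ of degree at most $d$ is encoded by the holes $(i,v_i)$.

The first action, $(i,t)\mapsto(i,t+p_i)$, adds $p$ to $v$. The second, $(i,t)\mapsto(i-1,t)$, is inapplicable only at $(0,0)$, so it requires $v_0=0$ and divides $v$ by $X$. The task is to turn $v=1$ into $v=X$.

Since $X$ has order $3^d-1$ modulo $p$, at least $3^d-2$ divisions are needed. This many suffice, because additions of $p$ can clear $v_0$ before each division and can correct the result at the end. Thus one precondition already forces plans of length at least $3^{n/3-1}-2$.

**Necklaces.** Let $r\ge7$, $m=4r$ and $n=m^3-1$. The states are $\mathbb Z_n$ and the goal set is
$$T=\mathbb Z_n\setminus\{0,1,\dots,r-1,\,2m\}.$$
Consider the permutations
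$$\rho(s)=s+1,\qquad \mu(s)=ms,\qquad \tau=(r,\ r+1),\qquad \sigma=\prod_{i=0}^{2}\bigl(m^ir,\ m^i(r+1)\bigr).$$
The *two-action necklace* has actions $\rho,\sigma$, and the *three-action necklace* has actions $\rho,\mu,\tau$. The only precondition is that $\sigma$, respectively $\tau$, is inapplicable at state $0$. So $\tau$ is a single controlled swap in the sense of Fredkin and Toffoli [11]. An instance consists of $r$ and an initial belief. Both families will turn out to be PSPACE-complete.

## 3 Model and Variants

An unobservable DET-POMDP has a set $S$ of $n$ states, deterministic actions, an initial belief $b_0\subseteq S$ and a goal set $T\subseteq S$. A *guard* is a pair $(s,a)$ such that action $a$ is inapplicable at state $s$. An action is applicable at a belief if it is applicable at each of its states, and it maps the belief to its image.

A *plan* is a sequence of applicable actions leading from $b_0$ to a subset of $T$. Policies of finite cost exist exactly when plans do. PEF is the problem of deciding this for a model given by explicit tables. Lower bounds for unobservable models carry over to models with observations.

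A *permutation model* is an unobservable model whose actions are permutations of $S$, possibly with guards. Its goals are not required to be absorbing, since a permutation that fixes $T$ moves no state into $T$. Theorem 8 of [6] has to be read in the same way to be non-trivial.

The *absorbing variant* of a model adds two absorbing states: a goal, which replaces $T$, and a trap. It also adds an action *stop* that sends $T$ to the goal and $S\setminus T$ to the trap. This preserves plan existence and adds one step to shortest plans.

The following known or elementary facts are our baseline.

**Proposition 1.** *(a) For unobservable models, shortest plans have length less than $2^n$ and PEF is in PSPACE. (b) For permutation models with no guards, or with only one action, shortest plans have length at most $e^{(1+o(1))\sqrt{n\ln n}}$ and PEF is in NP.*

*Proof.* (a) A shortest plan repeats no belief, and it can be guessed one action at a time.

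(b) For any generating set of a permutation group of degree $n$, every element is a product of at most $e^{(1+o(1))\sqrt{n\ln n}}$ generators, without inverses ([1, 2]; see [17, Eq. (4)]). Together with [6, Thm. 8], this settles the case of no guards.

With one action $a$, a shortest plan is $a^t$ with $t$ less than the order of $a$, so the same bound applies. Guess $t$ in binary and compute $a^t$ by squaring. Applicability needs checking only in the first $\min(t,n)$ steps, because cycles have length at most $n$. □

One guard and two actions is therefore the first case left open.

## 4 Policy Sizes

**Theorem 2.** *There is a constant $c$ such that, for all sufficiently large $n$, some permutation model with $n$ states, two actions and one guard has a plan but has none shorter than $2^n/n^c$.*

To reach this bound we let all but $O(\log n)$ states store one bit each. We first describe a machine that counts in such a memory, and then implement it with two actions.

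### 4.1 Ring Machines

A *ring machine* has a set $W$ of work cells, a distinguished cell $h\in W$, and further cells $d_1,\dots,d_{N-1}$. Each cell holds a bit, and the initial contents are given. The program is a finite directed graph with distinct start and end nodes. Each edge carries one of three operations:

- *perm*$(\pi)$ rearranges the contents of $W$ by a permutation $\pi$;
- *test*$(z)$, for $z\in W$, can be traversed only if $z$ holds 1;
- *shift* moves the contents one step along the *ring* $(h,d_1,\dots,d_{N-1})$.

A run is *complete* if it leads from the start node to the end node.

There is no test for 0. We overcome this by counting ones, in the manner of Immerman and Szelepcsényi [13, 19]. Ryzhikov [18] used the same device to enumerate subsets.

**Lemma 3.** *For each $N\ge2$ there is a ring machine with $O(1)$ edges and $|W|=O(\log N)$ that has a complete run, and whose complete runs all have length at least $\binom N{\lfloor N/2\rfloor}-1$.*

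*Proof.* Let $W$ consist of $h$, a buffer cell, and $O(\log N)$ pairs of cells that each hold 10 or 01. The pairs form a circular binary tape. Testing one cell or the other of the first pair reads a bit, exchanging these cells flips it, and rotating the pairs moves the head. A fixed program graph can therefore simulate a fixed Turing machine on this tape. We write $N$ on the tape initially and use the tape for a constant number of counters bounded by $N$.

Let $s_1\cdots s_N$ be the word in the ring, in the order in which its bits visit $h$. Initially it is $0^{\lceil N/2\rceil}1^{\lfloor N/2\rfloor}$. We use two subroutines, each of which makes whole turns of the ring.

To *read* $s_i$, make one turn and choose at each position whether to execute *test*$(h)$. Then enter a node with no outgoing edges unless exactly $\lfloor N/2\rfloor$ positions were tested. The run survives if and only if the tested positions are exactly those holding 1. Remembering whether position $i$ was tested thus gives $s_i$.

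To *swap* $s_i$ and $s_j$, make three turns, exchanging $h$ with the buffer at positions $i$, $j$ and $i$ respectively.

The main loop finds the last $i$ with $s_is_{i+1}=01$, and goes to the end node if there is none. Otherwise it swaps $s_i$ with the last 1 of the word and reverses $s_{i+1}\cdots s_N$. This produces the lexicographically next word of the same weight. Hence a complete run exists, and every complete run passes through all words of weight $\lfloor N/2\rfloor$. □

### 4.2 From Machines to Models

**Lemma 4.** *Suppose that a ring machine with $e$ edges has a complete run. Then there is a permutation model with two actions, one guard and at most $N+C|W|$ states, where $C$ depends only on $e$, that has a plan. Each of its plans is at least as long as a shortest complete run.*

*Proof.* We first turn the program into permutations that each require a 1 in one cell. We then superimpose these permutations so that the required cells coincide.

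*Step 1: instructions.* Subdivide each *perm* or *test* edge into two edges with directions right, left. Subdivide each *shift* edge into five edges with directions right, left, right, right, left. Call the resulting edges *instructions* and number them $1,\dots,k$. None of them is a loop.

Add a cell $d_N$, cells $x_j,y_j,p_j$ for each instruction $j$, and $k+1$ spare cells. Let $K$ consist of the $x_j$, the $y_j$ and the spare cells. For each node $u$ of the subdivided graph choose $K_u\subseteq K$ of size $k+1$ such that
$$x_j\in K_u\iff j\text{ leaves }u,\qquad y_j\in K_u\iff j\text{ enters }u.$$
Every $K_u$ contains a spare cell. If $j$ leads from $u$ to $v$, then $x_j\in K_u\setminus K_v$ and $y_j\in K_v\setminus K_u$. So there is a permutation $\kappa_j$ of $K$ that exchanges $x_j$ with $y_j$ and maps $K_u$ onto $K_v$.

Let $\lambda_j$ be the cycle $(p_j,d_1,\dots,d_N)$ if $j$ is a right instruction, and its inverse if $j$ is a left one. Instruction $j$ is *enabled* when $x_j$ holds 1. Its effect $\pi_j$ is to apply $\kappa_j$ and $\lambda_j$, followed in four cases by one more permutation:

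- the first instruction of *perm*$(\pi)$ applies $\pi$;
- the first instruction of *test*$(z)$ exchanges $z$ with the $x$-cell of the second;
- the second instruction of a *shift* exchanges $h$ with the $p$-cell of the third;
- the fifth instruction of a *shift* exchanges $h$ with the $p$-cell of the fourth.

In all cases $\pi_j$ preserves $Z_j=\{x_j,y_j,p_j,d_1,\dots,d_N\}$ and acts on this set as $(x_j,y_j)\lambda_j$.

Encode a machine configuration at node $u$ by placing the ones of $K$ exactly on $K_u$, and zeros in $d_N$ and all $p_j$. The enabled instructions are then those leaving $u$. The first two instructions of any operation move $d_1,\dots,d_N$ right and then back, exchanging only zeros with the $p$-cells. This shows that *perm* is simulated correctly.

In *test*$(z)$, the cell $z$ is exchanged with the only $x$-cell that holds 1. If $z$ holds 1, the exchange changes nothing. Otherwise no instruction is enabled afterwards.

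For *shift*, let $h,d_1,\dots,d_{N-1}$ initially hold $t_0,t_1,\dots,t_{N-1}$. The contents evolve as follows.

| After instruction | $d_1,\dots,d_N$ | Remaining bit |
|---|---|---|
| second | $t_1,\dots,t_{N-1},0$ | $t_0$ in the third $p$-cell |
| third | $t_0,\dots,t_{N-1}$ | none |
| fourth | $0,t_0,\dots,t_{N-2}$ | $t_{N-1}$ in the fourth $p$-cell |
| fifth | $t_0,\dots,t_{N-2},0$ | $t_{N-1}$ in $h$ |

All $p$-cells end at 0, so *shift* is also correct.

Identify a configuration with its set $H$ of cells holding 1. Let $H_0$ and $H_*$ encode the first and last configurations of some complete run. The $y$-cells holding 1 are always those of the instructions entering the current node, even after a failed test. Hence every sequence of enabled instructions from $H_0$ to $H_*$ simulates a complete run, and such a sequence exists.

*Step 2: two actions.* Let $c_j=2^{j+2}$ for right instructions and $c_j=2^{j+2}+1$ for left ones, and let $\omega=2^{k+3}$. The differences $c_j-c_i$ with $i\ne j$ are nonzero and pairwise distinct modulo $\omega$. Indeed, they have absolute value below $\omega/2$, and they lie within 1 of the numbers $2^{j+2}-2^{i+2}$, which are distinct nonzero multiples of 8. (Such Sidon sets are used similarly to embed graphs in Cayley graphs [3].)

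The states are $d_1,\dots,d_N$ and the pairs $(z,t)$, where $t\in\mathbb Z_\omega$ and $z$ is a work cell, a spare cell or one of three symbols $X,Y,P$. There are $N+\omega(|W|+k+4)$ of them. The unguarded action is
$$\beta(z,t)=(z,t+1),\qquad \beta(d_i)=d_{N+1-i},$$
and it has order $\omega$.

Define an injection $\iota$ from cells to states. It fixes each $d_i$, sends a work or spare cell $z$ to $(z,0)$, and sends $x_j,y_j,p_j$ to $(X,-c_j),(Y,-c_j),(P,-c_j)$. The map $\iota_j=\beta^{c_j}\circ\iota$ sends $Z_j$ onto
$$Z=\{(X,0),(Y,0),(P,0),d_1,\dots,d_N\}.$$
It sends the other cells onto a set $U_j$, made up of states $(z,c_j)$ for work and spare cells and states $(z,c_j-c_i)$ with $z\in\{X,Y,P\}$ and $i\neq j$. By the choice of the $c_j$, the sets $Z,U_1,\dots,U_k$ are pairwise disjoint.

Let $\alpha=\iota_j\pi_j\iota_j^{-1}$ on $Z\cup U_j$ for every $j$, and let $\alpha$ fix all other states. These definitions agree on $Z$: each exchanges $(X,0)$ with $(Y,0)$ and applies the cycle $((P,0),d_1,\dots,d_N)$. For a left instruction this holds because $c_j$ is odd, so $\iota_j$ reverses the $d_i$. Thus $\alpha$ is a permutation. The only guard forbids $\alpha$ at $(X,0)$.

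Let $b_0$ and $T$ be the complements of $\iota(H_0)$ and $\iota(H_*)$. Suppose that the holes are $\beta^t\iota(H)$. The action $\beta$ just increments $t$. The action $\alpha$ is applicable if and only if $t\equiv c_j\pmod\omega$ for some $j$ with $x_j\in H$, and it then replaces $H$ by $\pi_j(H)$. So the agent can execute precisely the enabled instructions, using one $\alpha$ for each.

Since $|H|=|H_*|$, the belief lies in $T$ if and only if $\beta^t\iota(H)=\iota(H_*)$. As $H_*$ contains a spare cell, this means $t\equiv0$ and $H=H_*$. □

*Proof of Theorem 2.* Lemmas 3 and 4 give a model with $N+O(\log N)$ states whose shortest plan has length at least $2^N/(N+1)-1$. Choose $N=n-O(\log n)$, and pad with fixed states that belong to both $b_0$ and $T$. □

## 5 Complexity

For permutation models, the known results are that

- PEF is in NP when there are no guards [6], and
- PEF is PSPACE-complete when the number of guards is unrestricted [5].

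We show that the change occurs at the first guard, even when the guarded action is very simple.

**Theorem 5.** *PEF is PSPACE-complete for two-action necklaces and for three-action necklaces. Moreover, there is $\delta>0$ such that, in both families and for all large $r$, some initial belief has a plan but has none shorter than $2^{n^\delta}$.*

### 5.1 Networks

A *network* has places $1,\dots,p$, partitioned into *processes*, and a list of *gates* $(A;B,C)$. Here $B$ and $C$ are distinct places of one process, and $A$ is a place of another. Initially, at most one place of each process is *marked*. A gate may *fire* when $A$ is marked, which moves a mark from $B$ to $C$ or from $C$ to $B$.

Networks are a reversible form of immediate observation Petri nets, for which coverability is PSPACE-complete [10]. We need hardness with reversibility, and derive it from a theorem of Bonsma and Cereceda [7]. Given two proper 4-colorings of a graph, it is PSPACE-complete to decide whether one can be turned into the other by recoloring one vertex at a time, keeping the coloring proper. Also, there are positive instances of size $O(N^2)$ that need $\Omega(2^N)$ recolorings.

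**Lemma 6.** *It is PSPACE-hard to decide whether place 1 of a network can become marked. There are networks of size $N^{O(1)}$ in which this is possible but takes $\Omega(2^N)$ firings.*

*Proof.* Let $\gamma,\gamma'$ be the two colorings. Create one process for each vertex, and one more called the detector. For each color $c$, create a *lock* $(e,c)$ for every edge $e$, shared by the endpoints of $e$, and a lock $(v,c)$ for every vertex $v$, shared by $v$ and the detector.

Each place *holds* a set of locks. Process $v$ has four rest places $[v,c]$, where $[v,c]$ holds $(v,c)$ and all $(e,c)$ with $v\in e$. The detector has two rest places: *off* holds nothing, and *on* holds all $(v,c)$ with $c\ne\gamma'(v)$.

Join every two rest places of a process by a path with new inner places. If the ends hold $L$ and $L'$, the set of locks grows along the path from $L$ to $L\cup L'$ and then shrinks to $L'$, one lock at a time. Consecutive places $B,C$ differ in one lock. Add a gate $(A;B,C)$ for each place $A$ that belongs to the other process sharing this lock and does not hold it. Initially mark *off* and all $[v,\gamma(v)]$, and let *on* be place 1.

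The gates preserve the invariant that no two marked places hold the same lock. Conversely, they permit every step along a path that preserves it. So any valid recoloring of one vertex can be simulated while the detector is off, and once $\gamma'$ is reached the detector can move to *on*.

For the other direction, label each place of $v$ with a color $c$ such that it holds all locks of $[v,c]$. By the invariant, the labels of the marked places form a proper coloring. It starts as $\gamma$, changes in at most one vertex per firing, and equals $\gamma'$ when *on* is marked. The network has polynomial size, so both claims follow. □

### 5.2 From Networks to Necklaces

We draw a network with $p$ places and $g\ge1$ gates in $\mathbb Z^3$. Let $w=\max(3g+1,p+1)$ and take any $r\ge w+3$.

Place $A$ gets a *bus*, the segment from $(0,y_A,0)$ to $(3g+1,y_A,0)$, where $y_A=A+1$. The $j$-th gate $(A;B,C)$ gets three *leads*, made of axis-parallel segments. With $x=3j$, they are
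$$\begin{aligned}
A:&\ \ (x,y_A,0)\to(x,y_A,-1)\to(x,1,-1)\to(x,1,1-r)\to(x,0,1-r),\\
B:&\ \ (x-1,y_B,0)\to(x-1,y_B,1)\to(x-1,0,1)\to(x,0,1),\\
C:&\ \ (x+1,y_C,0)\to(x+1,y_C,2)\to(x+1,0,2)\to(x,0,2).
\end{aligned}$$
The last point of a lead is its *tip*. The *wire* of a place is the tree formed by the lattice points and unit edges of its bus and its leads.

Let $e_1,e_2,e_3$ be the unit vectors, and put
$$E_i(q)=\{q+re_i,\ q+(r+1)e_i\}.$$
A hole at $q$ will allow the two points of $E_i(q)$ to be exchanged. Call $q$ an *$i$-key* if $E_i(q)$ is an edge of a wire. The *anchor* is $\{(x,0,0):0\le x<r\}$. Let $Q$ consist of all wire points, all keys and the anchor.

**Lemma 7.** *(a) The wires, the three sets of keys and the anchor are pairwise disjoint.*

*(b) Let $q\in Q$ and suppose that $E_i(q)$ meets $Q$. Then either $q$ is an $i$-key, or $i=3$, $q$ is the $A$-tip of a gate, and $E_3(q)$ consists of the other two tips of that gate. In particular, for each $q$ there is at most one such $i$.*

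*(c) The anchor is the only set of $r$ consecutive points of $Q$ on an axis-parallel line.*

*Proof.* (a) The leads are pairwise disjoint and meet the plane $z=0$ only at their first points. So the wires are disjoint and miss the anchor. Wire points satisfy $0\le x,y\le w$ and $1-r\le z\le2$. The 1-keys are exactly the points of $Q$ with $x<0$, and the 2-keys are exactly those with $y<0$. No point of $Q$ has both properties. The 3-keys have $z\le-r$, except for the points $(3j+1,y_C,1-r)$. These are not on wires, because wire points at height $1-r$ have $y\le1$.

(b) All points of $Q$ have $x,y<r$. If $i\in\{1,2\}$ and $q$ is not an $i$-key, its $i$-th coordinate is non-negative, so $E_i(q)$ misses $Q$.

Now let $i=3$. Points of $Q$ have $z\le2$, so $q$ has height at most $2-r$. Apart from the 3-keys, the only such points of $Q$ are
$$(3j,0,1-r),\quad(3j,1,1-r),\quad(3j,1,2-r),\quad(3j,-r,1-r),$$
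the last being a 2-key. For each of them, $E_3(q)$ lies in the half-plane $x=3j$, $z>0$. The only points of $Q$ there are the tips $(3j,0,1)$ and $(3j,0,2)$. Hence $q=(3j,0,1-r)$.

(c) All $y$-coordinates in $Q$, and all $x$-coordinates outside the anchor, lie in $[-r,w-1-r]\cup[0,w]$. Each interval has fewer than $r$ integers, and neither contains $-1$. This settles the first two directions. A vertical line contains at most five points of $Q$ unless it passes through some $(3j,1,0)$. In that case it contains the two separate runs $[1-r,-1]$ and $[1-2r,-2-r]$, each with fewer than $r$ points. □

*Proof of Theorem 5.* Membership is Proposition 1(a). For hardness, draw a network as above and define
$$\varphi(x,y,z)=x+my+m^2z \bmod n.$$
The box $[-r,2r]^2\times[1-2r,r+3]$ contains $q$, $q+e_i$ and $E_i(q)$ for all $q\in Q$ and all $i$. The map $\varphi$ is injective on this box. Indeed, two of its points differ by at most $3r+2\le m-2$ in each coordinate, so their values of $x+my+m^2z$ differ by less than $n$. If these values are equal, successive reductions modulo $m$ show that the points are equal.

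A set $H\subseteq Q$ *represents* a marking if it consists of the keys, the anchor, and one point in the wire of each marked place. Let $b_0$ be the complement of $\varphi(H_0)$, where $H_0$ represents the initial marking.

The group generated by $\rho$ and $\mu$ consists of the *frames*
$$\psi_{t,i}(s)=m^{1-i}(s-t),\qquad t\in\mathbb Z_n,\quad i\in\{1,2,3\}.$$
Its subgroup generated by $\rho$ consists of the frames with $i=1$. We show inductively that the holes always have the form $\psi\varphi(H)$, where $\psi$ is the composition of the unguarded actions used so far and $H$ represents a reachable marking.

Unguarded actions change only $\psi$, and they can produce any frame of the relevant group. In the frame $\psi_{t,i}$, the guarded action is applicable if and only if $t=\varphi(q)$ for some $q\in H$. Since $\psi_{t,i}^{-1}(s)=t+m^{i-1}s$, the effect of $\tau$ on $H$ is to exchange the contents of the two points of $E_i(q)$. Likewise, $\sigma$ makes this exchange in all of $E_1(q),E_2(q),E_3(q)$.

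A pair that misses $Q$ contains no hole, so exchanging it does not affect $H$. By Lemma 7(b), both necklaces therefore allow exactly the same changes to $H$:

1. a hole moves along an edge of a wire;
2. a hole moves between the $B$-tip and the $C$-tip of a gate whose $A$-tip is a hole.

The first keeps the marking and the second is a firing, which completes the induction. Conversely, every firing can be carried out by first moving the two holes involved to the tips.

It remains to examine the goal. Suppose that $0,\dots,r-1$ are holes in the frame $\psi_{t,i}$. Then there are points $q_0,\dots,q_{r-1}\in H$ with $\varphi(q_s)=t+m^{i-1}s$, and injectivity gives $q_{s+1}=q_s+e_i$. By Lemma 7(c) these points form the anchor, so $i=1$ and $t=0$. Thus
$$\text{if }0,\dots,r-1\text{ are holes, the frame is the identity.}\tag{1}$$

The belief therefore lies in $T$ if and only if the frame is the identity and $H$ contains $(0,2,0)$, the first point of bus 1. Hence a plan exists if and only if place 1 can become marked, and each firing costs at least one action.

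Lemma 6 now gives hardness. Applied with $N=\lfloor r^\epsilon\rfloor$ for a small fixed $\epsilon>0$, it also gives the bound on plan length. □

### 5.3 Costs and Semigroups

A guard can be replaced by one large cost. Recall from [6] that the *diameter* of a model is the maximum distance from a reachable belief to a belief reachable from it with support of the same size. An action is charged its maximum cost over the belief under the *minmax* criterion, and its expected cost under *minexp*.

**Corollary 8.** *Consider unobservable models with $n+2$ states, an absorbing goal, no guards and diameter at most $2n^2$, in which all costs at non-goal states are 1 except for one cost written in binary. Under minmax, and under minexp with a prior uniform on $b_0$, it is PSPACE-hard to approximate the optimal cost within a factor $2^n$. For infinitely many $n$, some such model has optimal policies, all of size at least $2^{n^\delta}$.*

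*Proof.* Take the absorbing variant of a three-action necklace, remove the guard, and let $\tau$ cost $n8^n$ at state $0$.

A round of $n$ rotations, each optionally preceded by $\tau$, can perform one pass of bubble sort. So every permutation of $\mathbb Z_n$ takes at most $2n^2$ actions. The action *stop* shrinks the support to at most two absorbing states. The diameter is thus at most $2n^2$.

If the guarded necklace has a plan, the optimal cost is at most $2^n$. A plan that applies $\tau$ while $0$ is in the support costs at least $8^n$ under either criterion. Both claims follow from Theorem 5. □

Theorem 3 of [6] states that models of polynomial diameter have optimal policies of polynomial size. The corollary shows that this needs an assumption on the costs, since a cheapest route between two beliefs need not be a shortest one. The NP bound of [6] for policy existence in such models is unaffected, because any small policy serves as a certificate.

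A guard can also be replaced by one transition into a trap. Membership in a permutation group given by generators is decidable in polynomial time [12], while for arbitrary maps it is PSPACE-complete [14]. One redirected transition accounts for the whole difference.

**Corollary 9.** *It is PSPACE-complete to decide whether a given map on a finite set belongs to the semigroup generated by two given permutations and one given map that identifies exactly one pair of points.*

*Proof.* Membership in PSPACE is in [14]. Given a network, add a process with two unmarked places $B,C$ and the gate $(1;B,C)$. Build the three-action necklace, and let $f,f'$ be the images under $\varphi$ of the new $B$-tip and $C$-tip.

Add a point $\bot$ fixed by all three maps, and redefine $\tau(0)=\bot$. The target map $\theta$ sends $\bot$ and the initial holes to $\bot$, exchanges $f$ and $f'$, and fixes everything else. We read words from left to right.

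Suppose that a word equals $\theta$. It sends no state of $b_0$ to $\bot$, so it is applicable at $b_0$, and it ends in $b_0$. By (1), its final frame is the identity. Viewed through the current frame, the state starting at $f$ has then passed from the wire of $B$ to the wire of $C$. By Lemma 7(b), this requires a hole at the $A$-tip of the new gate. So place 1 was marked.

For the converse we compute and then uncompute, following Bennett [4]. If place 1 can be marked, choose an applicable word $u$ that brings a hole to that $A$-tip without exchanging any point of the two new wires. Let $u$ end in the frame where $\tau$ exchanges the new $B$-tip and $C$-tip. Let $\bar u$ be $u$ reversed, with $\rho$ replaced by $\rho^{n-1}$ and $\mu$ by $\mu^2$.

The middle action of $u\tau\bar u$ does not change the belief. Every applicable $\tau$ can be undone, because $0$ remains a hole after it. So $u\tau\bar u$ is applicable, and it acts on $b_0$ as the transposition $(f,f')$.

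Finally, $\rho^{n-s}\tau\tau\rho^s$ sends $s$ to $\bot$ and fixes all other points. Prefixing $u\tau\bar u$ with this word for every initial hole $s$ gives $\theta$. □

## 6 Discussion

Unless NP = PSPACE, Bonet's theorem on permutation actions cannot be extended to allow one inapplicable state-action pair. Nor can it be extended to allow one transition into a trap. The same change makes shortest plans as long as in arbitrary unobservable models, up to a polynomial factor. By Proposition 1, one guard and two actions are the fewest for which this can happen. Counting exceptional table entries is therefore not a useful way to measure how close a model is to the group case.

Two questions remain. The exponent $c$ in Theorem 2 is very large, and we do not know whether one guard permits plans of length $\Theta(2^n/\sqrt n)$, the size of the largest layer of beliefs. Also, our hard instances use either two actions with three transpositions, or three actions with one. We leave open the complexity of one rotation together with one guarded transposition.
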